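\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{Single index regression with right censored responses:\\ a short proof of asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lopez (2008) on the asymptotic normality of the weighted least squares and synthetic data estimators in a censored single-index model. One expansion of the score covers both estimators, and it rests on two elementary facts. First, the ratio of an estimated censoring weight to the true weight is controlled by its mean and the mean of its reciprocal. This replaces the limit theory of Kaplan--Meier integrals. Second, the index structure turns uniform consistency of the gradient into a Lipschitz bound on the error of the link estimator. This removes the Donsker assumption. We also show that the theorem is false as printed when the trimming is estimated, and we prove that case under an explicit additional condition.
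\end{abstract}

\section{Introduction}

A single-index model describes the regression of a response $Y$ on a vector $X\in\mathbb{R}^d$ through one linear combination of the covariates,
\[
E[Y\mid X]=f(\theta_0'X;\theta_0),
\]
where the direction $\theta_0$ and the link $f$ are both unknown. It is less rigid than a parametric model, yet it requires smoothing in one dimension only. For complete data, least squares with an estimated link gives a root-$n$ consistent estimator of $\theta_0$ (Ichimura, 1993; Delecroix, Hristache and Patilea, 2006).

Under right censoring by a variable $C$, the response is seen only through
\[
T=Y\wedge C,\qquad \delta=\one_{Y\le C}.
\]
Least squares can then be applied to synthetic data (SD), following Koul, Susarla and Van Ryzin (1981), or with Kaplan--Meier weights (WLS), as in Stute (1999). Lu and Burke (2005) used synthetic data to estimate $\theta_0$ by average derivatives. Lopez (2008) studied both least squares methods with a generic estimator of the link. His main result, Theorem 4.2, states that both estimators of $\theta_0$ have the normal limit they would have if $f$ were known.

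His proof splits the criterion into many terms. These are controlled by the representation of Kaplan--Meier integrals of Stute (1995, 1996), the tail results of Gill (1983) and Zhou (1991), and the equicontinuity of a Donsker class. Two theorems of Sherman (1994) then give the rate and the limit law. Bouaziz and Lopez (2010) and Lopez, Patilea and Van Keilegom (2013) follow the same plan in related models, after discarding the right tail of the response. For a Kaplan--Meier integral with a fixed integrand and no covariates, Akritas (2000) gave a martingale proof of the central limit theorem under weaker conditions than Stute's.

The proof below uses none of these results and does not discard the tail. We expand the score at the estimator, using two observations.

The first concerns the ratio $L$ of an estimated weight to the true one. A binomial identity gives $EL\le1$, and the same inequality with $Y$ and $C$ interchanged gives $E[1/L]\le 1+O(1/n)$. Since $L+1/L-2=(L-1)^2/L$, these two means bound the error of the weight. It follows that any bounded consistent estimator may be inserted in the Kaplan--Meier correction, with no condition on its rate or complexity.

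The second is geometric. Two covariate values with nearly equal indices have exactly equal indices for a nearby $\theta$, unless they are themselves close. Uniform consistency of the gradient in $\theta$ therefore makes the error of the link estimator Lipschitz to the extent needed, and no Donsker assumption is required.

Several ingredients are classical. The inequality $EL\le1$ is a conditional form of one due to Mauro (1985); see also Stute and Wang (1993). We use the Duhamel equation for the product-limit estimator as in Gill (1980), Hoeffding's projection, dyadic chaining, and the orthogonality of the gradient to functions of the index (Ichimura, 1993; Klein and Spady, 1993). We have not seen the two-sided bound on $L$, or the Lipschitz bound, used elsewhere.

The printed theorem needs one substantive correction. Its proof is carried out for an ideal trimming function, and the estimated trimming is claimed to be equivalent. For the ideal trimming we prove the theorem with fewer hypotheses, once the misprints and tacit conventions listed at the end of Section \ref{secas} are settled. For the estimated trimming the printed statement is false, as we show by an example, and we prove it under one more assumption.

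Section \ref{secmodel} defines the estimators, Section \ref{seccons} treats consistency, and Section \ref{secas} proves the main theorem. Section \ref{secappend} contains the auxiliary proofs and the example.

\section{Model assumptions and methodology}\label{secmodel}

We observe $n$ independent copies of $(X,T,\delta)$. The support $\cX$ of $X$ is compact. The parameter set $\Theta$ is compact and consists of vectors with first coordinate $1$. We identify $\theta$ with its other $d-1$ coordinates, take gradients with respect to them, and assume that $\theta_0$ is an interior point. Put
\[
f(u;\theta)=E[Y\mid\theta'X=u],\qquad f_\theta(x)=f(\theta'x;\theta),\qquad m=f_{\theta_0},
\]
so that the model reads $E[Y\mid X]=m(X)$. The distribution functions of $Y$, $C$, $T$ and $(X,Y)$ are $F$, $G$, $H$ and $F_{(X,Y)}$, and $\bar F=1-F$, and so on. We write $\Pn$ for the average over the sample and $K$ for a constant that may change from line to line.

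\begin{assum}\label{acens}
$Y$ and $C$ are independent, $P(Y=C)=0$, $P(Y\le C\mid X,Y)=P(Y\le C\mid Y)$, and $\bar G(Y-)>0$ almost surely.
\end{assum}

Thus $F$ and $G$ may have atoms, but no common one.

\subsection{Estimating the distribution function}

Let $R(s)=\#\{i:T_i\ge s\}$ and $N(s)=\#\{i:T_i\le s,\ \delta_i=0\}$. The Kaplan--Meier estimator of $G$ is given by $1-\hat G(y)=\prod_{s\le y}\{1-\Delta N(s)/R(s)\}$, and $\hat F$ is defined in the same way from the uncensored observations. The true and estimated weights are
\[
\omega=\frac{\delta}{\bar G(T-)},\qquad \hat\omega=\frac{\delta}{1-\hat G(T-)}.
\]
The Kaplan--Meier estimator of $F_{(X,Y)}$ gives mass $\hat\omega_i/n$ to $(X_i,T_i)$, and the synthetic responses are the $\hat\omega_iT_i$. Since $E[\delta\mid X,Y]=\bar G(Y-)$, every integrable $\phi$ satisfies
\begin{equation}\label{ipw}
E[\omega\,\phi(X,T)\mid X]=E[\phi(X,Y)\mid X].
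\end{equation}

Let $d\Lambda(s)=dG(s)/\bar G(s-)$. The effect of estimating $G$ is described by
\[
\psi(y,T,\delta)=\frac{(1-\delta)\one_{T<y}}{\bar H(T)}-\int_{s<y}\frac{\one_{T\ge s}\,d\Lambda(s)}{\bar H(s)},
\qquad
\Gamma(y)=\int_{s<y}\frac{d\Lambda(s)}{\bar H(s)}.
\]
From $\bar H=\bar F\bar G$ and $d\Lambda/\bar G=d(1/\bar G)$ we get $\Gamma(y)\le1/\bar H(y-)$.

\begin{assum}\label{amom}
For $\ell(y)=y$, and in the WLS case also for $\ell(y)=1$,
\[
E\big[\ell(Y)^2/\bar G(Y-)\big]+E\big[|\ell(Y)|\,\Gamma(Y)^{1/2}\big]<\infty.
\]
\end{assum}

\subsection{Estimating the link and the trimming}

Let $\hat f(u;\theta)$ be any estimator of $f(u;\theta)$, and put $\hat f_\theta(x)=\hat f(\theta'x;\theta)$. Such an estimator is unreliable where the density $p_\theta$ of $\theta'X$ is small, so the criterion is trimmed. Given $c>0$, a density estimator $\hat p_\theta$ and a preliminary estimator $\theta_n$, the ideal and estimated trimmings are
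\[
J(x)=\one\{p_{\theta_0}(\theta_0'x)\ge c\},\qquad J_n(x)=\one\{\hat p_{\theta_n}(\theta_n'x)\ge c\}.
\]

\subsection{Estimation of the single-index parameter}

For a trimming function $j$, the WLS criterion is $\Pn\, j\hat\omega(T-\hat f_\theta)^2$ and the SD criterion is $\Pn\, j(\hat\omega T-\hat f_\theta)^2$. Put
\[
(v,\hat v)=(\omega,\hat\omega)\ \text{ for WLS},\qquad (v,\hat v)=(1,1)\ \text{ for SD}.
\]
Up to a term free of $\theta$, both criteria equal
\[
M_n(\theta)=\Pn\, j\,(\hat v\hat f_\theta^{\,2}-2\hat\omega T\hat f_\theta).
\]
The residual $e=\omega T-v\,m(X)$ satisfies $E[e\mid X]=0$, and $E[v\mid X]=1$, by (\ref{ipw}).

The preliminary estimator $\theta_n$ minimizes $M_n$ over $\Theta$ with $j=\one_B$, for a fixed set $B$. The final estimator $\hat\theta$ minimizes $M_n$ over $\Theta_n$ with $j=J$ or $j=J_n$. Here the $\Theta_n$ are convex, possibly random, neighborhoods of $\theta_0$ that shrink more slowly than $n^{-1/2}$. That is, $\operatorname{diam}\Theta_n\to0$ and $\sqrt n\,\operatorname{dist}(\theta_0,\Theta_n^c)\to\infty$ in probability.

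\section{Consistent estimation of $\theta_0$}\label{seccons}

\begin{assum}\label{acons}
$f_\theta(x)$ is bounded, and H\"older continuous in $\theta$ uniformly in $x\in\cX$. For $\theta\neq\theta_0$ we have $P(X\in B,\ f_\theta(X)\ne m(X))>0$. Finally, $\sup_{\theta\in\Theta,\,x\in B}|\hat f_\theta(x)-f_\theta(x)|=o_P(1)$.
\end{assum}

\begin{theorem}\label{thcons}
Under Assumptions \ref{acens} to \ref{acons}, $\theta_n\to\theta_0$ in probability.
\end{theorem}

\begin{proof}
By inequality (\ref{L1}) of the Appendix and the consistency of $\hat f$, uniformly in $\theta$,
\[
M_n(\theta)=\Pn\one_B(vf_\theta^2-2\omega Tf_\theta)+o_P(1).
\]
This average converges to $E[\one_B(f_\theta-m)^2]-E[\one_Bm^2]$. The convergence is uniform because the average is H\"older in $\theta$ with constant $O_P(1)$. The limit is continuous and has its only minimum at $\theta_0$.
\end{proof}

Balls centered at $\theta_n$, with radii decreasing slowly enough, are therefore admissible sets $\Theta_n$.

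\section{Asymptotic normality}\label{secas}

\subsection{The case $f$ known}

\textbf{Assumptions on the model.} Write $g=\nabla f_{\theta_0}$ and $V=E[J(X)g(X)g(X)']$.

\begin{assum}\label{asmooth}
$f_\theta(x)$ is twice continuously differentiable in $\theta$, with bounded first and second derivatives. The function $f(\cdot\,;\theta_0)$ is Lipschitz, and $V$ is invertible.
\end{assum}

Censoring enters the limit law only through the next result, which is proved in Section \ref{seckm}. For a fixed integrand it is the representation of Stute (1996).

\begin{proposition}\label{plug}
Let Assumption \ref{acens} hold, let $E[|\ell(Y)|\Gamma(Y)^{1/2}]<\infty$, and let $b$ be a bounded measurable function on $\cX$. Let $b_{1n},\dots,b_{nn}$ be any random variables such that
\[
\max_i|b_{in}|=O_P(1),\qquad n^{-1}\sum_i|b_{in}-b(X_i)|=o_P(1).
\]
Then $\eta_{\ell,b}(T,\delta)=\int\ell(y)b(x)\psi(y,T,\delta)\,dF_{(X,Y)}(x,y)$ is centered and square integrable, and
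\[
\frac1n\sum_{i=1}^n(\hat\omega_i-\omega_i)\,\ell(T_i)\,b_{in}=\Pn\eta_{\ell,b}+o_P(n^{-1/2}).
\]
\end{proposition}

If $f$ were known, the score at $\theta_0$ would be $\Pn J(\hat\omega T-\hat vm)g$. By Proposition \ref{plug} it equals $\Pn U+o_P(n^{-1/2})$, where $U=Jeg+\eta$ and $\eta$ is the integral term in
\begin{align*}
U^{WLS}&=J(X)\,\omega\{T-m(X)\}\,g(X)+\int J(x)\{y-m(x)\}g(x)\,\psi(y,T,\delta)\,dF_{(X,Y)}(x,y),\\
U^{SD}&=J(X)\{\omega T-m(X)\}\,g(X)+\int J(x)\,y\,g(x)\,\psi(y,T,\delta)\,dF_{(X,Y)}(x,y).
\end{align*}
In each case $U$ is centered and square integrable. Let $W^{WLS}$ and $W^{SD}$ be the corresponding matrices $E[UU']$.

\subsection{The case $f$ unknown}

\textbf{Assumptions on $\hat f$.} Fix a closed ball $\Theta_0\subset\Theta$ centered at $\theta_0$, and a set $\cX_0\subset\cX$ containing every $x\in\cX$ with $J(x)=1$. Let $D(u)=\hat f(u;\theta_0)-f(u;\theta_0)$. Inside an average, $D$ stands for $D(\theta_0'X)$.

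\begin{assum}\label{ahat}
With probability tending to one, $\hat f_\theta(x)$ is differentiable in $\theta\in\Theta_0$ for all $x\in\cX_0$. Moreover,
\begin{gather}
a_n:=\sup_{\theta\in\Theta_0,\,x\in\cX_0}\big\{|\hat f_\theta(x)-f_\theta(x)|+|\nabla\hat f_\theta(x)-\nabla f_\theta(x)|\big\}=o_P(1),\nonumber\\
\sup_{\theta\in\Theta_n}\big|\Pn Je\,(\nabla\hat f_\theta-\nabla f_\theta)\big|
+\sup_{\theta\in\Theta_n}\big|\Pn JvD\,(\nabla\hat f_\theta-\nabla f_\theta)\big|=o_P(n^{-1/2}).\label{cross}
\end{gather}
\end{assum}

The following lemma, proved in Section \ref{secf}, takes the place of the Donsker assumption.

\begin{lemma}\label{orth}
Under Assumptions \ref{acens}, \ref{amom}, \ref{asmooth} and \ref{ahat}, $\Pn JvDg=O_P(a_nn^{-1/2})$.
\end{lemma}

\textbf{Assumption on the trimming.} The last assumption concerns $J_n$ only. Let
\[
\rho_n=\int(1+|y|)\,|J_n(x)-J(x)|\,dF_{(X,Y)}(x,y).
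\]

\begin{assum}\label{atrim}
For some fixed $k$, with probability tending to one, $\{u:\hat p_{\theta_n}(u)\ge c\}$ is a union of at most $k$ intervals and $J_n$ vanishes on $\cX\setminus\cX_0$. Moreover, $\rho_n=o_P(1)$ and $a_n\rho_n=o_P(n^{-1/2})$.
\end{assum}

\begin{theorem}\label{main}
Let Assumptions \ref{acens} to \ref{ahat} hold, and also Assumption \ref{atrim} if the trimming is $J_n$. Then $\hat\theta-\theta_0=V^{-1}\Pn U+o_P(n^{-1/2})$ for both methods. In particular,
\begin{align*}
\sqrt n(\hat\theta^{WLS}-\theta_0)&\Rightarrow\mathcal N(0,V^{-1}W^{WLS}V^{-1}),\\
\sqrt n(\hat\theta^{SD}-\theta_0)&\Rightarrow\mathcal N(0,V^{-1}W^{SD}V^{-1}).
\end{align*}
\end{theorem}

\begin{proof}
Put $h=\hat\theta-\theta_0=o_P(1)$, $\hat m=\hat f_{\hat\theta}$ and $\hat g=\nabla\hat f_{\hat\theta}$. By the mean value theorem, uniformly on $\cX_0$,
\begin{equation}\label{taylor}
\hat g=g+O(a_n+|h|),\qquad \hat m=m+D+g'h+o_P(|h|).
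\end{equation}
We expand the score $\Psi_n=-\frac12\nabla M_n(\hat\theta)=\Pn J(\hat\omega T-\hat v\hat m)\hat g$ for the trimming $J$. Section \ref{sectrim} shows that the resulting expansion (\ref{score}) also holds for $J_n$.

\textbf{Step 1: the weights.} Apply Proposition \ref{plug} with $\ell(y)=y$ and $b_{in}=(J\hat g)(X_i)$. In the WLS case, apply it also with $\ell=1$ and $b_{in}=(J\hat m\hat g)(X_i)$. This gives
\begin{equation}\label{step1}
\Psi_n=\Pn J(\omega T-v\hat m)\hat g+\Pn\eta+o_P(n^{-1/2}).
\end{equation}

\textbf{Step 2: the link.} By (\ref{taylor}) and the law of large numbers, the first term of (\ref{step1}) is $\Pn J(e-vD)\hat g-Vh+o_P(|h|)$. By (\ref{cross}), replacing $\hat g$ by $\nabla f_{\hat\theta}$ in it costs $o_P(n^{-1/2})$.

Replacing $\nabla f_{\hat\theta}$ by $g$ then costs $o_P(|h|)$. Indeed, the part containing $D$ is $O_P(a_n|h|)$. The part containing $e$ is $\{\Pn Je\nabla^2f_{\theta_0}+o_P(1)\}h$, since the Hessian is bounded and continuous in $\theta$, and $\Pn Je\nabla^2f_{\theta_0}\to0$ because $E[e\mid X]=0$.

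Finally, Lemma \ref{orth} removes $\Pn JvDg$. Hence
\begin{equation}\label{score}
\Psi_n=\Pn U-Vh+o_P(n^{-1/2}+|h|).
\end{equation}

\textbf{Step 3: conclusion.} Let $h_0=V^{-1}\Pn U=O_P(n^{-1/2})$. With probability tending to one, $\theta_0+h_0$ lies in the convex set $\Theta_n$, over which $\hat\theta$ minimizes $M_n$. Then $(h_0-h)'\Psi_n\le0$, and (\ref{score}) gives
\[
(h_0-h)'V(h_0-h)\le|h_0-h|\;o_P(n^{-1/2}+|h_0-h|).
\]
Since $V$ is positive definite, $h=h_0+o_P(n^{-1/2})$. The central limit theorem for $\Pn U$ completes the proof.
\end{proof}

\textbf{Comparison with the printed statement.} Write L1 to L13 for the assumptions in the arXiv version of Lopez (2008). Assumptions \ref{acens} to \ref{ahat} correspond to his standing conditions, L1 to L8, L11 and L13. We do not use the tail conditions L9 and L10, the Donsker condition L12, or the Donsker part of L13. The remaining differences are as follows.

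\begin{enumerate}
\item L8 is $E[Y^4/\bar G(Y-)^3]<\infty$. It implies Assumption \ref{amom} for $\ell(y)=y$ by H\"older's inequality, since $\Gamma(y)\le1/\bar H(y-)$ and $E[\bar F(Y-)^{-2/3}]\le3$. The case $\ell=1$ follows unless the upper endpoint of $Y$ is exactly $0$. His proof uses it tacitly in that case too.

\item Condition (\ref{cross}) combines his (4.14) and (4.15). The first prints $\theta_0$ in the gradients under a supremum over $\theta$, and the second prints an auxiliary estimator $f^*$ in place of $f$. We use the form that his proof needs and his appendix sets out to check. For SD he drops the weight from the terms not containing $T$, which is our $v=1$.

\item His formulas omit the factor $J$ in $V$ and the factor $Jg$ in $U$, and misprint $\psi$. We have restored them.

\item The invertibility of $V$ and the shape and size of $\Theta_n$ are implicit there. His suprema run over the set where $p_\theta(\theta'x)>c/2$, which he takes to cover the retained points for $\theta$ near $\theta_0$. If $p_\theta(\theta'x)$ is continuous, this set contains $\Theta_0\times\cX_0$ for a small ball $\Theta_0$ and $\cX_0=\{x\in\cX:p_{\theta_0}(\theta_0'x)\ge3c/4\}$.

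\item Assumption \ref{atrim} is new. Section \ref{sectrim} shows that its rate condition cannot be dropped. We do not claim that the bound on the number of intervals is necessary.
\end{enumerate}

Like the original, Theorem \ref{main} concerns a generic $\hat f$. Checking Assumption \ref{ahat} for a particular smoother is a separate question, which we do not address.

\section{Appendix}\label{secappend}

\subsection{Kaplan--Meier weights}\label{seckm}

We use one standard fact (Fleming and Harrington, 1991, Chapters 1 and 2). The processes
\[
Q_i(s)=\one_{T_i\le s,\,\delta_i=0}-\int_{u\le s}\one_{T_i\ge u}\,d\Lambda(u)
\]
are orthogonal martingales with predictable variations $\int\one_{T_i\ge u}(1-\Delta\Lambda(u))\,d\Lambda(u)$. Since $F$ and $G$ have no common atom, $\bar F(s-)\bar G(s)=\bar H(s)$ for $G$-almost every $s$. Hence $\psi(y,T_i,\delta_i)=\int_{s<y}dQ_i/\bar H$ has mean $0$ and variance $\Gamma(y)$. Also, almost surely no $Y_i$ equals any $C_j$, so that
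\begin{equation}\label{prod}
\{1-\hat F(s-)\}\{1-\hat G(s-)\}=R(s)/n.
\end{equation}

Fix $y$ with $\bar H(y-)>0$. Let $E_y$ denote expectation with the first observation held fixed and $T_1=y$. For $s\le y$ put
\[
L_G(s)=\frac{\bar G(s-)}{1-\hat G(s-)},\qquad L_F(s)=\frac{\bar F(s-)}{1-\hat F(s-)},\qquad L=L_G(y).
\]
Then $\hat\omega_1=\omega_1L$. The first observation is at risk up to time $y$, so these ratios are at most $n$ by (\ref{prod}).

\begin{lemma}\label{weights}
Under Assumption \ref{acens},
\[
E_y|L-1|\le\Big(\frac{\Gamma(y)}{n}\Big)^{1/2},\qquad
E_y\Big|L-1-\frac1n\sum_{j\ge2}\psi(y,T_j,\delta_j)\Big|\le\frac{3}{n\bar H(y-)^{3/2}}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the mean of the ratio.} Condition on $Y_2,\dots,Y_n$. Let $y_1<\dots<y_{l-1}$ be their distinct values below $s$, and put $y_0=-\infty$ and $y_l=s$. Among the $j\ge2$ with $Y_j>y_k$, let $A_k$ count those with $C_j\ge y_k$, and let $A_k'$ count those with $C_j\ge y_{k+1}$. The product defining $\hat G$ telescopes between $y_k$ and $y_{k+1}$, so
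\[
\frac1{1-\hat G(s-)}=\prod_{k=0}^{l-1}\frac{1+A_k}{1+A_k'}.
\]
The variables $C_j\wedge y_k$ determine $A_k$ and all earlier factors. Given them, $A_k'$ is binomial with parameters $A_k$ and $q_k=\bar G(y_{k+1}-)/\bar G(y_k-)$. The $k$th factor thus has conditional mean
\[
\{1-(1-q_k)^{A_k+1}\}/q_k\le1/q_k.
\]
As $\prod_kq_k=\bar G(s-)$, we get $E_yL_G(s)\le1$. Interchanging $Y$ and $C$ gives $E_yL_F(s)\le1$.

\textbf{Step 2: the mean of the reciprocal.} Let $Q=\sum_{j\ge2}Q_j$, so that $dN=dQ+(R-1)\,d\Lambda$ before time $y$. The product rule for $(1-\hat G)/\bar G$, followed by (\ref{prod}), gives
\begin{equation}\label{duhamel}
1-\frac1L=\int_{s<y}\frac{1-\hat G(s-)}{\bar G(s)}\Big(\frac{dN(s)}{R(s)}-d\Lambda(s)\Big)
=\frac1n\int_{s<y}\frac{L_F}{\bar H}\,(dQ-d\Lambda).
\end{equation}
The process $L_F$ is bounded and predictable, so Step 1 yields $E_y[1/L]\le1+\Gamma(y)/n$. Adding $E_yL\le1$, we obtain
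\begin{equation}\label{hell}
E_y\frac{(L-1)^2}{L}=E_y\Big[L+\frac1L-2\Big]\le\frac{\Gamma(y)}n\le\frac1{n\bar H(y-)}.
\end{equation}
The first claim follows from the Cauchy--Schwarz inequality and $E_yL\le1$.

\textbf{Step 3: linearization.} By (\ref{duhamel}), the variable in the second claim is
\[
\Big(L+\frac1L-2\Big)-\frac1n\int_{s<y}\frac{L_F}{\bar H}\,d\Lambda+\frac1n\int_{s<y}\frac{L_F-1}{\bar H}\,dQ.
\]
The bracket and the first integral are nonnegative, and each of these two terms contributes at most $\Gamma(y)/n$ to the mean absolute value. For the last term, (\ref{prod}) gives $R\le n/L_F$. So (\ref{hell}), with $Y$ and $C$ interchanged, gives $E_y[(L_F(s)-1)^2R(s)]\le1/\bar H(y-)$ for $s\le y$. The second moment of the last term is therefore at most
\[
\frac1{n^2\bar H(y-)}\int_{s<y}\frac{d\Lambda}{\bar H^2}\le\frac1{n^2\bar H(y-)^3}.\qedhere
\]
\end{proof}

Integrating the first claim and using (\ref{ipw}), we get for every function $\ell$
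\begin{equation}\label{L1}
E\big[\Pn|\hat\omega-\omega|\,|\ell(T)|\big]\le n^{-1/2}E\big[|\ell(Y)|\,\Gamma(Y)^{1/2}\big].
\end{equation}

\begin{proof}[Proof of Proposition \ref{plug}]
By Minkowski's inequality, the $L^2$ norm of $\eta_{\ell,b}$ is at most $KE[|\ell(Y)|\Gamma(Y)^{1/2}]$, and $\eta_{\ell,b}$ is centered because $\psi$ is. Together with (\ref{L1}), this shows that the part of $\ell$ outside the set $\{y:|\ell(y)|\le k,\ \bar H(y-)\ge1/k\}$ contributes to $\sqrt n$ times either side an amount that tends to zero in probability as $k\to\infty$, uniformly for large $n$. We may thus assume that $\ell$ vanishes outside such a set.

Then $\omega\ell(T)$ is bounded, and $\Gamma\le k$ wherever $\ell\ne0$. By the second claim of Lemma \ref{weights}, $\sqrt n$ times the left side equals
\[
\frac1n\sum_i\omega_i\ell(T_i)Z_i\,b_{in}+o_P(1),\qquad Z_i=n^{-1/2}\sum_{j\ne i}\psi(T_i,T_j,\delta_j).
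\]
The variables $\omega_i\ell(T_i)Z_i$ have bounded second moments, so the Cauchy--Schwarz inequality lets us replace $b_{in}$ by $b(X_i)$. Finally, for $i\neq j$, the variable
\[
\xi_{ij}=\omega_i\ell(T_i)b(X_i)\psi(T_i,T_j,\delta_j)-\eta_{\ell,b}(T_j,\delta_j)
\]
is square integrable. It is centered given observation $i$, and by (\ref{ipw}) also given observation $j$. Hence $E(\sum_{i\ne j}\xi_{ij})^2=O(n^2)$ and $n^{-3/2}\sum_{i\ne j}\xi_{ij}=o_P(1)$, which proves the result.
\end{proof}

\subsection{Properties of $\hat f$}\label{secf}

Write $\underline x$ for the last $d-1$ coordinates of $x$. Let $\sigma(u)$ be the diameter of the slice $\{\underline x:x\in\cX,\ \theta_0'x=u\}$, and let $S=\{\theta_0'x:x\in\cX,\ J(x)=1\}$. The idea is that $D$ is regular where the slices are wide, while $g$ is small where they are narrow.

\begin{proof}[Proof of Lemma \ref{orth}]
\textbf{Step 1: the gradient.} We claim that, almost surely,
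\begin{equation}\label{grad}
E[g(X)\mid\theta_0'X]=0,\qquad |g(X)|\le K\sigma(\theta_0'X).
\end{equation}
Since $f_\theta(X)=E[m(X)\mid\theta'X]$, we have $E[\{f_\theta(X)-m(X)\}\phi(\theta'X)]=0$ for every bounded continuous $\phi$. For the same reason, and because $f(\cdot\,;\theta_0)$ is Lipschitz, almost surely
\[
|f_\theta(X)-m(X)|\le K\sup|\theta_0'(x-X)|\le K|\theta-\theta_0|\sup|\underline x-\underline X|,
\]
where the suprema run over $x\in\cX$ with $\theta'x=\theta'X$. Divide both relations by $|\theta-\theta_0|$, and let $\theta\to\theta_0$ along a sequence parallel to each coordinate axis. Dominated convergence gives the first part of (\ref{grad}), and compactness of $\cX$ gives the second.

\textbf{Step 2: the Lipschitz bound.} We claim that, for all $u,\tilde u\in S$,
\begin{equation}\label{lip}
\sigma(u)\,|D(u)-D(\tilde u)|\le Ka_n|u-\tilde u|.
\end{equation}
Suppose $\sigma(u)>0$. Choose $x,\tilde x\in\cX$ with indices $u,\tilde u$ such that $z=\underline x-\underline{\tilde x}$ has length at least $\sigma(u)/2$. The parameter $\theta=\theta_0-(u-\tilde u)z/|z|^2$ satisfies
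\[
\theta'x=\theta'\tilde x,\qquad |\theta-\theta_0|\le2|u-\tilde u|/\sigma(u).
\]
If $\theta\in\Theta_0$, then $\hat f_\theta-f_\theta$ takes the same value at $x$ and $\tilde x$, and the mean value theorem gives $|D(u)-D(\tilde u)|\le2a_n|\theta-\theta_0|$. Otherwise $|\theta-\theta_0|$ exceeds the radius of $\Theta_0$, and $|D(u)-D(\tilde u)|\le2a_n\le Ka_n|\theta-\theta_0|$. This proves (\ref{lip}).

\textbf{Step 3: dyadic summation.} Cut a bounded interval containing $S$ into $2^k$ equal parts, and let $\cI_k$ consist of their nonempty intersections with $S$. For $I\in\cI_k$, fix $u_I\in I$, put $\sigma_I=\sup_I\sigma$, and let $I^+\in\cI_{k-1}$ be the cell containing $I$. Comparing $u_I$ and $u_{I^+}$ with an arbitrary $u\in I$ in (\ref{lip}) gives
\[
\sigma_I\,|D(u_I)-D(u_{I^+})|\le Ka_n2^{-k}.
\]
Let $\zeta_I=vg(X)\one\{\theta_0'X\in I\}$. By (\ref{grad}) and $E[v\mid X]=1$, it is centered and $|\zeta_I|\le Kv\sigma_I\one\{\theta_0'X\in I\}$. In particular, cells with $\sigma_I=0$ may be omitted. By (\ref{lip}), $D$ is continuous on $S$ at every point where $\sigma>0$, so telescoping gives
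\[
\Pn JvDg=D(u_S)\,\Pn\zeta_S+\sum_{k\ge1}\sum_{I\in\cI_k}\{D(u_I)-D(u_{I^+})\}\,\Pn\zeta_I.
\]
The first term is $O_P(a_nn^{-1/2})$. The series is at most $Ka_n\sum_k2^{-k}\sum_I|\Pn\zeta_I|/\sigma_I$, and
\[
E\sum_{I\in\cI_k}\frac{|\Pn\zeta_I|}{\sigma_I}\le\frac K{\sqrt n}\sum_{I\in\cI_k}\big(E[v^2\one\{\theta_0'X\in I\}]\big)^{1/2}\le\frac{K2^{k/2}}{\sqrt n}\,(Ev^2)^{1/2}.
\]
Summing over $k$ completes the proof.
\end{proof}

\subsection{Trimming}\label{sectrim}

Only this section uses empirical process theory, through the following standard fact. Sets of the form $\{x:\theta'x\in A\}$, with $A$ a union of at most $k$ intervals, form a Vapnik--Chervonenkis class. Their indicators, multiplied by a fixed square integrable function $\zeta$, therefore form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6). By asymptotic equicontinuity, Assumption \ref{atrim} then gives
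\begin{equation}\label{vc}
\Pn\zeta(J_n-J)=\int\zeta(J_n-J)\,dP+o_P(n^{-1/2}).
\end{equation}

\begin{proof}[Proof of (\ref{score}) for the trimming $J_n$]
Taking $\zeta=eg$ and $\zeta=(1-2J)(1+|e|+v)$ in (\ref{vc}) gives
\[
\Pn(J_n-J)eg=o_P(n^{-1/2}),\qquad \Pn|J_n-J|(1+|e|+v)\le K\rho_n+o_P(n^{-1/2}).
\]
In particular $\Pn|J_n-J|=o_P(1)$, so Proposition \ref{plug} gives (\ref{step1}) with $J_n$ in place of $J$ and the same $\eta$. By (\ref{taylor}), on $\cX_0$,
\[
|(\omega T-v\hat m)\hat g-eg|\le K(|e|+v)(a_n+|h|).
\]
Replacing $J_n$ by $J$ in the first term of (\ref{step1}) thus costs at most $K\rho_n(a_n+|h|)+o_P(n^{-1/2})$. This is $o_P(n^{-1/2}+|h|)$, and Step 2 applies unchanged.
\end{proof}

\textbf{A sufficient condition.} Suppose that $p=p_{\theta_0}$ is continuously differentiable with nonzero derivative on $\{p=c\}$, that $E[\,|Y|\mid\theta_0'X]$ is bounded, and that $\cX_0=\{x\in\cX:p(\theta_0'x)\ge3c/4\}$. Suppose also that $\hat p_{\theta_n}$ and its derivative converge uniformly in probability to those of $p$, and put $r_n=|\theta_n-\theta_0|+\sup|\hat p_{\theta_n}-p|$. With probability tending to one, $\hat p_{\theta_n}$ crosses the level $c$ as many times as $p$ does, and $J_n(x)\ne J(x)$ only if $\theta_0'x$ is within $Kr_n$ of a crossing. Hence $\rho_n=O_P(r_n)$, and Assumption \ref{atrim} holds as soon as $a_nr_n=o_P(n^{-1/2})$.

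\medskip
The rate cannot be omitted. The reason is that $J_n$ is a function of $\theta_n'X$, to which $g$ is not orthogonal.

\begin{proposition}\label{counter}
There are a model and an estimator $\hat f$ satisfying Assumptions \ref{acens} to \ref{ahat}, as well as L9, L10 and L12, for which the trimming $J_n$ gives $\sqrt n|\hat\theta-\theta_0|\to\infty$ in probability.
\end{proposition}

\begin{proof}
In this proof, subscripts on $X$ denote coordinates. Let $X=(X_1,X_2)$ have density proportional to $(1-|x|^2)_+^2$, and let $Y=X_1$ and $C=2$. No observation is censored, so WLS and SD coincide. Take $\theta=(1,t)$ with $|t|\le1/2$, and $\theta_0=(1,0)$. By rotation invariance, $f(u;\theta)=u/(1+t^2)$ and $p_\theta(u)=p(u/|\theta|)/|\theta|$, where $p(u)$ is proportional to $(1-u^2)_+^{5/2}$. Choose $c=p(1/2)$, so that $J=\one\{|X_1|\le1/2\}$. Let $B=[0,\beta]^2$, with $\beta$ so small that $p_\theta(\theta'x)\ge c$ on $\Theta\times B$. Finally, let
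\[
\hat f(u;\theta)=f(u;\theta)+\alpha u,\qquad\alpha=n^{-1/8}.
\]
Then $a_n=O(\alpha)$, $e=0$, and the left side of (\ref{cross}) is $\alpha^2|\Pn JX_1X_2|=o_P(n^{-1/2})$. The other assumptions are immediate.

For any trimming $j$, direct differentiation gives
\begin{equation}\label{deriv}
\frac12\frac{dM_n}{dt}=\alpha(1+\alpha)\,\Pn jX_1X_2+t\,\{\Pn jX_2^2+O(\alpha+|t|)\}.
\end{equation}
With $j=\one_B$, Theorem \ref{thcons} and (\ref{deriv}) show that $\theta_n=(1,t_n)$ satisfies $t_n=-\{\kappa+o_P(1)\}\alpha$ for some $\kappa>0$.

Let $\hat p_\theta$ be the kernel density estimator with a smooth compactly supported kernel and bandwidth $n^{-1/5}$. Empirical measures converge at rate $n^{-1/2}$ uniformly over half-planes, so integration by parts gives $\sup_{\theta,u}|\hat p_\theta(u)-p_\theta(u)|=O_P(n^{-1/5})=o_P(\alpha)$. Hence $J_n$ agrees with the indicator of $\{|\theta_n'x|\le|\theta_n|/2\}$ outside two strips of width $o_P(\alpha)$. Rotating the coordinates, we find
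\[
\Pn J_nX_1X_2=\frac{t_n}{1+t_n^2}\,E[J(X_1^2-X_2^2)]+o_P(\alpha).
\]
The expectation is negative. Indeed, $X_1^2-X_2^2$ has mean zero on each circle about the origin, and positive mean on the arcs where $|X_1|>1/2$.

So for some $\kappa'>0$ and every fixed $K$, the expression (\ref{deriv}) with $j=J_n$ equals $\{\kappa'+o_P(1)\}n^{-1/4}$, uniformly over $|t|\le Kn^{-1/2}$. With probability tending to one, these points are interior to $\Theta_n$ and none is critical, so none is the minimizer.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{} Akritas, M. G. (2000). The central limit theorem under censoring. \emph{Bernoulli} 6, 1109--1120.

\bibitem{} Bouaziz, O. and Lopez, O. (2010). Conditional density estimation in a censored single-index regression model. \emph{Bernoulli} 16, 514--542.

\bibitem{} Delecroix, M., Hristache, M. and Patilea, V. (2006). On semiparametric $M$-estimation in single-index regression. \emph{J. Statist. Plann. Inference} 136, 730--769.

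\bibitem{} Fleming, T. R. and Harrington, D. P. (1991). \emph{Counting Processes and Survival Analysis}. Wiley.

\bibitem{} Gill, R. D. (1980). \emph{Censoring and Stochastic Integrals}. Mathematical Centre Tracts 124, Amsterdam.

\bibitem{} Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. \emph{Ann. Statist.} 11, 49--58.

\bibitem{} Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \emph{J. Econometrics} 58, 71--120.

\bibitem{} Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.

\bibitem{} Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. \emph{Ann. Statist.} 9, 1276--1288.

\bibitem{} Lopez, O. (2008). Single index regression models with right censored responses. arXiv:0803.1112.

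\bibitem{} Lopez, O., Patilea, V. and Van Keilegom, I. (2013). Single index regression models in the presence of censoring depending on the covariates. \emph{Bernoulli} 19, 721--747.

\bibitem{} Lu, X. and Burke, M. D. (2005). Censored multiple regression by the method of average derivatives. \emph{J. Multivariate Anal.} 95, 182--205.

\bibitem{} Mauro, D. (1985). A combinatoric approach to the Kaplan--Meier estimator. \emph{Ann. Statist.} 13, 142--149.

\bibitem{} Sherman, R. P. (1994). $U$-processes in the analysis of a generalized semiparametric regression estimator. \emph{Econometric Theory} 10, 372--395.

\bibitem{} Stute, W. (1995). The central limit theorem under random censorship. \emph{Ann. Statist.} 23, 422--439.

\bibitem{} Stute, W. (1996). Distributional convergence under random censorship when covariables are present. \emph{Scand. J. Statist.} 23, 461--471.

\bibitem{} Stute, W. (1999). Nonlinear censored regression. \emph{Statist. Sinica} 9, 1089--1102.

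\bibitem{} Stute, W. and Wang, J.-L. (1993). The strong law under random censorship. \emph{Ann. Statist.} 21, 1591--1607.

\bibitem{} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem{} Zhou, M. (1991). Some properties of the Kaplan--Meier estimator for independent nonidentically distributed random variables. \emph{Ann. Statist.} 19, 2266--2274.

\end{thebibliography}

\end{document}
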